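\documentclass[journal,a4paper,12pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cl}[1]{\langle #1\rangle}
\DeclareMathOperator{\ord}{ord}

\begin{document}

\title{On Rational Steering Laws of a Class of Discrete-time Bilinear Systems: Existence and a Superlinear Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how explicit the control inputs of the system $x(k+1)=(I+u(k)B)x(k)$ can be made. The root locus approach finds them from the roots of a polynomial that depends on the states. A rational steering law is instead one list of rational functions of the initial and terminal states that achieves almost every transition. For a field $\K\subseteq\R$ containing the entries of $B$, such a law is shown to exist over $\K$ exactly when $B$ is nonsingular and cyclic, has Jordan blocks of dimension at most two, and has all its eigenvalues in $\K$. The length can then be bounded in terms of the dimension alone, although not explicitly. Furthermore, every rational steering law has at least $m\ln m-3m$ steps, where $m$ is the number of distinct eigenvalues, whereas root finding needs only $m+1$ steps in the diagonalizable case. Two examples illustrate the results.
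\end{abstract}

\section{Introduction}

Bilinear systems are among the simplest nonlinear control systems, and their controllability has been studied for more than fifty years \cite{Elliott}. In discrete time, the early criteria concern special classes, such as systems whose input matrix has rank one \cite{Goka,Evans}. Another basic class is
\begin{equation}\label{sys}
x(k+1)=(I+u(k)B)x(k),
\end{equation}
where $x(k)\in\R^n$, $B\in\R^{n\times n}$, and $u(k)\in\R$. This class gave rise to near-controllability \cite{TCL}, which requires all transitions to be possible once null sets of initial and terminal states are removed.

For $B$ with real spectrum, Tie \cite{Tie} proved that (\ref{sys}) is nearly controllable exactly when the following condition holds.
\begin{quote}
(J) $B$ is nonsingular and cyclic, and its Jordan blocks have dimension at most two.
\end{quote}
The system is then controllable on the \emph{cyclic states}, namely the $\xi$ for which $\xi,B\xi,\ldots,B^{n-1}\xi$ span $\R^n$. A main point of \cite{Tie} is that the inputs can also be computed: they are the reciprocals of points on a root locus. Later work used root loci to reach the minimum time $n+1$ for a subclass \cite{TieTime}, treated three-dimensional systems with complex eigenvalues \cite{TieComplex}, and developed Lie-algebraic tests for near-controllability \cite{ZhaoTie}.

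The root locus procedure solves a new polynomial equation of high degree for each pair of states. Its inputs are therefore algebraic functions of the states, which in practice are approximated. One may ask whether they can be written down exactly. \textit{Let $\K\subseteq\R$ be a field containing the entries of $B$. A rational steering law of length $N$ over $\K$ is a list $u_0,\ldots,u_{N-1}$ of rational functions of the coordinates of $\xi$ and $\eta$, with coefficients in $\K$, such that identically}
\begin{equation}\label{law}
\prod_{k=0}^{N-1}\bigl(I+u_k(\xi,\eta)B\bigr)\,\xi=\eta .
\end{equation}
Such a law achieves every transition outside the zero set of its denominators.

In this paper, we determine when the computability result of \cite{Tie} can be improved to this form, and we bound from below the cost of doing so. A rational steering law over $\K$ exists if and only if (J) holds and all eigenvalues of $B$ lie in $\K$. Thus the nearly controllable systems of \cite{Tie} are precisely the systems (\ref{sys}) that have such a law over $\R$. On the other hand, a law needs at least $m\ln m-3m$ steps, where $m\geq n/2$ counts the distinct eigenvalues. To our knowledge, it was not known in general dimension even whether rational eigenvalues and rational states permit rational inputs. The closest algebraic results we know, due to Im and Larsen \cite{IL} and to Putman and Snowden \cite{PS}, are compared with ours in Remark \ref{credit}.

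\section{Existence of Rational Steering Laws}

The transition matrix of (\ref{sys}) is $p(B)$ with $p(z)=\prod_k(1+u_kz)$. We must therefore solve a Hermite interpolation problem by a polynomial whose roots are rational in the data. We first do this when division by the factors $1+u_kz$ is also allowed. We then remove the divisions by a descent and a separation argument.

In Lemmas \ref{gen}--\ref{cancel}, $\K$ is any finitely generated field of characteristic zero. Let $\mathcal L=\K+\K s$. The \emph{M\"obius functions} $W/P$, with $P,W\in\mathcal L$ linearly independent, form a group $G$ under composition. For $r\in\K(s)$, write $[r]$ for its class modulo additive constants and, if $r\neq0$, write $\cl r$ for its class modulo nonzero constant factors. We use additive notation for both, so that $\cl{rr'}=\cl r+\cl{r'}$.

Let $M_1$ and $M_2$ be the groups generated by the $\cl g$ and by the $[g]$, respectively, for $g\in G$. The group $M_1$ is free on the $\cl{s-b}$, $b\in\K$. The group $M_2$ consists of the classes
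\begin{equation}\label{pf}
\Bigl[c_0s+\sum_{i\geq1}\frac{c_i}{s-b_i}\Bigr],\qquad b_i,c_i\in\K .
\end{equation}
Both are torsion-free, and $G$ acts on both by the substitution $v\mapsto v\circ g$.

\begin{lemma}\label{gen}
Let $a_1,\ldots,a_m\in\K$ be distinct. The group $(M_1\times M_2)^m$ is generated by the elements
\[
\Phi(g)=\Bigl(\cl{g-a_j},\ \Bigl[\frac1{g-a_j}\Bigr]\Bigr)_{j=1}^m,\qquad g\in G.
\]
\end{lemma}

\begin{IEEEproof}
Let $\Gamma$ be the quotient by the subgroup they generate. Let $f_j:M_1\to\Gamma$ and $h_j:M_2\to\Gamma$ be the components of the quotient map, which we must show to be zero. Put $f_0=-\sum_{j\geq1}f_j$, $L_0=P$, and $L_j=W-a_jP$. For linearly independent $P,W\in\mathcal L$,
\begin{equation}\label{fe}
\sum_{i=0}^m f_i\cl{L_i}+\sum_{i=1}^m h_i[P/L_i]=0 .
\end{equation}
A \emph{shift of type $i$} translates $(P,W)$ by $(0,R)$ if $i=0$, and by $(R,a_iR)$ if $i\geq1$, where $R\in\mathcal L$. It fixes $L_i$, and for a given $j\neq i$ it can be chosen to change $L_j$ by any element of $\mathcal L$. Taking the difference along it removes the $f_i$ term and turns the $h_i$ term into $h_i[R/L_i]$. A second difference of type $i$ removes this term too.

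Fix $j\geq1$ and $R\neq0$. Apply to (\ref{fe}) the difference of type $j$ with parameter $R$, and two differences of each other type. For $\psi(L)=h_j[R/L]$ we get
\begin{equation}\label{diff}
\Delta_{R_1}\cdots\Delta_{R_{2m}}\psi(L)=0,
\end{equation}
where $\Delta_{R'}\psi(L)=\psi(L+R')-\psi(L)$. This holds whenever all arguments of $\psi$ that occur are nonzero. Indeed, with $L_j=L$ fixed, all the shifted pairs are independent as soon as $P$ avoids finitely many lines in the plane $\mathcal L$.

We claim that a function $\psi:\mathcal L\setminus\{0\}\to\Gamma$ is constant if it satisfies (\ref{diff}) and $\psi(L)=\kappa\psi(2L)$ for some $\kappa\in\{1,2\}$. Suppose that its differences of order $d+1\geq2$ vanish wherever defined. Then $\Lambda(R_1,\ldots,R_d)=\Delta_{R_1}\cdots\Delta_{R_d}\psi(L)$ is independent of $L$, and hence additive in each $R_i$. The scaling relation gives $\Lambda=\kappa2^d\Lambda$, so
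\[
\Lambda(R_1,\ldots,R_d)=(\kappa2^d-1)\,\Lambda\Bigl(\frac{R_1}{\kappa2^d-1},R_2,\ldots,R_d\Bigr)=0 .
\]
Downward induction on $d$ proves the claim.

With $\kappa=2$ the claim gives $h_j[R/L]=h_j[R/R]=0$. Thus all $h_j$ vanish. Repeating the argument without the difference of type $j$ now gives (\ref{diff}) for $\psi(L)=f_j\cl L$. With $\kappa=1$ we obtain $f_j\cl L=f_j\cl1=0$.
\end{IEEEproof}

Lemma \ref{gen} uses both signs, while a control sequence can only add terms $\Phi(g)$. To deal with this, let $M$ be $M_1$ or $M_2$ and fix $0\neq v\in M$. Put $E=M\otimes\Q$, and let $C\subseteq E$ be the cone of nonnegative rational combinations of the $v\circ g$, $g\in G$.

After a substitution, $v$ equals $\sum_j\nu_j\cl{s-a_j}$ or $\sum_jc_j[1/(s-a_j)]$. Then $v\circ g$ is a fixed nonzero linear combination of the components of $\Phi(g)$, so Lemma \ref{gen} gives
\begin{equation}\label{span}
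E=C-C .
\end{equation}
If $M=M_1$, then $v$ has both a pole and a zero in $\K\cup\{\infty\}$. Moving one or the other to $\infty$ gives two elements of its orbit,
\begin{equation}\label{vpm}
v_\pm=\sum_{i=1}^r\nu_i\cl{s-b_i},\qquad \pm\sum_{i=1}^r\nu_i>0,
\end{equation}
where the $\nu_i$ and $b_i$ depend on the sign.

\begin{lemma}\label{descent}
There is a finite-dimensional $\Q$-subspace $V\subseteq E$ such that $E=C+V$.
\end{lemma}

This is the descent step. It is proved in the Appendix.

\begin{lemma}\label{cancel}
There exist $l\geq1$ and $g_1,\ldots,g_l\in G$ such that $v\circ g_1+\cdots+v\circ g_l=0$.
\end{lemma}

\begin{IEEEproof}
Suppose not. By (\ref{span}), a basis of $V$ can be written as $e_i-e_i'$ with $e_i,e_i'\in C$. Put $e=v+\sum_i(e_i+e_i')$. By Lemma \ref{descent}, for each $w\in E$ we have $te\pm w\in C$ for all large rational $t$. Our supposition implies $-e\notin C$, as one sees by clearing denominators.

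Hence $w\mapsto\inf\{t\in\Q:te-w\in C\}$ is finite and sublinear. The Hahn--Banach theorem gives a $\Q$-linear map $E\to\R$ below it, and this map belongs to
\[
\Sigma=\{f\in\operatorname{Hom}_\Q(E,\R):\ f\geq0\text{ on }C,\ f(e)=1\}.
\]
If $f\geq0$ on $C$ and $te\pm w\in C$, then $|f(w)|\leq tf(e)$. Therefore the convex set $\Sigma$ is compact under pointwise convergence, and every nonzero $f$ that is nonnegative on $C$ has $f(e)>0$.

For $a\in\K$ let $(\mathcal T_af)(w)=f(w\circ(s-a))$. The maps $f\mapsto\mathcal T_af/(\mathcal T_af)(e)$ are commuting continuous self-maps of $\Sigma$. Enumerate the countable field $\K$. For its first element $a$, the Schauder--Tychonoff theorem gives $\chi(a)>0$ such that $\{f\in\Sigma:\mathcal T_af=\chi(a)f\}$ is nonempty. This set is compact, convex, and invariant under all the maps. We repeat the argument inside it for the next element, and so on. The nested sets have a common point $f$, and
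\[
\mathcal T_af=\chi(a)f\qquad(a\in\K).
\]
Since $\chi(a+b)=\chi(a)\chi(b)$, we have $\chi(b/k)=\chi(b)^{1/k}\to1$ as the integer $k$ tends to $\pm\infty$.

If $M=M_1$, then $f\cl{s-b}=\chi(b)f\cl s$, so $f\cl s\neq0$. However,
\[
0\leq f(v_\pm\circ(ks))=f\cl s\sum_i\nu_i\chi(b_i/k)\longrightarrow f\cl s\sum_i\nu_i ,
\]
and the limit is negative for one of the two signs.

If $M=M_2$, write $w\in C$ in the form (\ref{pf}). For every nonzero integer $k$,
\[
0\leq f(w\circ(ks))=kf[c_0s]+\frac1k\sum_{i\geq1}\chi(b_i/k)f[c_i/s].
\]
Letting $k\to\pm\infty$ gives first $f[c_0s]=0$ and then $\sum_{i\geq1}f[c_i/s]=0$. Both conditions are linear in $w$, so by (\ref{span}) they hold on $E$. Thus $f[cs]=0$ and $f[c/(s-b)]=\chi(b)f[c/s]=0$ for all $b,c$. This contradicts $f(e)=1$.
\end{IEEEproof}

We can now solve the interpolation problem.

\begin{theorem}\label{interp}
For every $m$ there is an integer $N(m)$ with the following property. Let $\lambda_1,\ldots,\lambda_m$ be distinct nonzero elements of a field of characteristic zero, and let $y_1,w_1,\ldots,y_m,w_m$ be variables. There are at most $N(m)$ functions $u_k$, each a M\"obius function of one of these variables with coefficients in $\Q(\lambda_1,\ldots,\lambda_m)$, such that $p(z)=\prod_k(1+u_kz)$ satisfies
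\begin{equation}\label{herm}
p(\lambda_j)=y_j,\qquad p'(\lambda_j)=y_jw_j\qquad(j=1,\ldots,m).
\end{equation}
\end{theorem}

\begin{IEEEproof}
Take $\K=\Q(\lambda_1,\ldots,\lambda_m)$ and $a_j=-1/\lambda_j$. Start with $\Psi=\Phi(s)$. If one of the $2m$ components of $\Psi$ is nonzero, apply Lemma \ref{cancel} to it and replace $\Psi$ by $\sum_i\Psi\circ g_i$. That component becomes zero, and zero components stay zero. Since $\Phi(g)\circ g'=\Phi(g\circ g')$, we end with a nonempty relation
\[
\Phi(g_1)+\cdots+\Phi(g_l)=0 .
\]
Substituting $g_1^{-1}\circ g$ expresses $-\Phi(g)$ as a sum of values of $\Phi$, for any $g\in G$. By Lemma \ref{gen}, every element of $(M_1\times M_2)^m$ is therefore such a sum.

For each $j$, choose one list of M\"obius functions whose $\Phi$-sum has $\cl s$ as its $j$th $M_1$-component, and one whose $\Phi$-sum has $[s]$ as its $j$th $M_2$-component, all other components being zero. Evaluate these lists at new variables $s_j$ and $s_j'$, respectively, and concatenate all $2m$ lists. From
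\[
1+u\lambda_j=\lambda_j(u-a_j),\qquad
\frac{u}{1+u\lambda_j}=\frac1{\lambda_j}-\frac1{\lambda_j^2(u-a_j)}
\]
we obtain $p(\lambda_j)=\alpha_js_j$ and $p'(\lambda_j)/p(\lambda_j)=\beta_j-s_j'/\lambda_j^2$, where $\alpha_j,\beta_j\in\K$ and $\alpha_j\neq0$. Setting $s_j=y_j/\alpha_j$ and $s_j'=\lambda_j^2(\beta_j-w_j)$ gives (\ref{herm}).

It remains to bound the length uniformly. In the variety over $\Q$ of $m$-tuples with distinct nonzero entries, let $Y$ be an irreducible closed subvariety. Apply the result just proved to the function field of $Y$. After denominators are cleared, (\ref{herm}) consists of polynomial relations among the $\lambda_j$ and the coefficients of the $u_k$. The formula thus remains valid at every point of $Y$ where these coefficients are regular and the determinants of the M\"obius functions are nonzero. The other points lie in finitely many subvarieties of smaller dimension. By induction on the dimension, finitely many formulas cover all tuples.
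\end{IEEEproof}

\begin{theorem}\label{main}
Let $\K$ be any subfield of $\R$ and let $B\in\K^{n\times n}$. System (\ref{sys}) has a rational steering law over $\K$ if and only if (J) holds and every eigenvalue of $B$ lies in $\K$. In that case there is a law of length at most $N(m)$, where $m$ is the number of distinct eigenvalues.
\end{theorem}

\begin{IEEEproof}
Necessity is shown in the Appendix. For sufficiency, bring $B$ to Jordan form by a change of coordinates over $\K$. On a two-dimensional block with eigenvalue $\lambda_j$ and coordinates $i-1,i$, the equation $p(B)\xi=\eta$ is (\ref{herm}) with
\begin{equation}\label{yw}
y_j=\frac{\eta_i}{\xi_i},\qquad w_j=\frac{\eta_{i-1}}{\eta_i}-\frac{\xi_{i-1}}{\xi_i}.
\end{equation}
On a one-dimensional block with coordinate $i$, take $y_j=\eta_i/\xi_i$, and let $w_j$ be an integer that is not a pole of any $u_k$. Substituting these values into Theorem \ref{interp} gives the law.
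\end{IEEEproof}

The poles of the law can be avoided by applying it twice.

\begin{corollary}\label{all}
Let $B\in\K^{n\times n}$ satisfy (J) and have its eigenvalues in $\K\subseteq\R$. Then every cyclic $\xi\in\K^n$ can be steered to every $\eta\in\K^n$ by at most $2N(m)+n$ inputs from $\K$.
\end{corollary}

\begin{IEEEproof}
Write $\eta=T\xi$ with $T\in\K[B]$. Block by block, $T$ is an invertible element $T_0\in\K[B]$ times at most $n$ factors $I-B/\lambda_j$, each of which costs one input. Let $y_j\neq0$ and $w_j$ be the data (\ref{herm}) of a polynomial representing $T_0$. Under multiplication of polynomials the $y_j$ multiply and the $w_j$ add. For all but finitely many integers $t$, the formula of Theorem \ref{interp} is defined both at $(t,t)_{j=1}^m$ and at $(y_j/t,w_j-t)_{j=1}^m$. These two lists of inputs together produce $T_0$.
\end{IEEEproof}

\begin{remark}
Taking the $\lambda_j$ to be indeterminates gives one formula that is rational in the eigenvalues as well, and is valid for almost all spectra. In principle it can be found by enumerating lists of M\"obius functions and testing (\ref{herm}), since Theorem \ref{interp} guarantees termination. The proof gives no explicit estimate of $N(m)$.
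\end{remark}

\begin{remark}\label{credit}
The space $M_1\otimes\Q$ is the Steinberg representation of $\mathrm{GL}_2(\K)$, so (\ref{span}) for $M_1$ is a special case of the irreducibility theorem of \cite{PS}. That proof also moves a point to infinity and uses integer dilations. Lemma \ref{cancel} adds the positivity of the coefficients, which irreducibility does not supply. The differencing in Lemma \ref{gen} is a standard method for linear functional equations \cite{Sz}, and the common eigenfunctional in Lemma \ref{cancel} follows an argument of Krein and Rutman \cite{KR}.

Im and Larsen \cite{IL} ask for which $r\in\Q(s)$ every rational number is a sum of a fixed number of values of $r$ at rational points. They prove this for polynomials of odd degree, odd Laurent polynomials, and functions of degree two with two distinct rational poles. The proof of Theorem \ref{interp} extends the last case to every nonconstant $r$ whose poles are simple and lie in $\Q\cup\{\infty\}$. Indeed, it gives an identity $\sum_kr(g_k(s))=s+c$, which can be applied twice to avoid the poles.
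\end{remark}

\section{A Lower Bound on the Length}

Let $B$ be diagonal with distinct nonzero real eigenvalues, so that $m=n$. Let $p_0$ be the polynomial of degree at most $n$ with $p_0(0)=1$ and $p_0(\lambda_j)=y_j$. For a large gain $\kappa$, the polynomial
\[
p(z)=p_0(z)+\kappa z(z-\lambda_1)\cdots(z-\lambda_n)
\]
has $n+1$ real roots. Hence $n+1$ inputs suffice if roots may be extracted, as in \cite{TieTime}. In this section we show that rational laws cannot have length linear in $n$.

Consider a rational steering law of length $N$. By Theorem \ref{main} we may assume that $B$ is in real Jordan form and satisfies (J). Choose a pair $(\xi,\eta)$ at which the law is defined, with $\xi$ cyclic, and let only the last coordinate of $\eta$ in each block vary. The inputs become rational functions of $y_1,\ldots,y_m$. Discarding the constant ones leaves $N'\leq N$ functions with
\begin{equation}\label{red}
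\prod_k(1+\lambda_ju_k)=c_jy_j,\qquad c_j\neq0\qquad(j=1,\ldots,m).
\end{equation}
For a set $F$ of their indices, let $\rho(F)$ be the dimension over $\mathbb C(y_1,\ldots,y_m)$ of the span of the differentials $du_k$, $k\in F$. By (\ref{red}), the full index set has rank $m$.

\begin{lemma}\label{key}
Let $\theta\geq2$ be an integer. Suppose that the complement of $F$ is a disjoint union of $\theta$ sets $J$, possibly empty, each satisfying $\rho(F\cup J)=\rho(F)+|J|$. Then
\[
\theta\,(\rho(F)+2)\geq m-3 .
\]
\end{lemma}

The proof, given in the Appendix, counts the hypersurfaces on which certain differential forms vanish. This kind of count goes back to the theory of Darboux and Jouanolou \cite{Jou}.

\begin{theorem}\label{lower}
If $B$ has $m$ distinct eigenvalues, then the length $N$ of any rational steering law of (\ref{sys}) satisfies
\begin{equation}\label{bound}
N\geq m+\sum_{\theta=2}^m\max\Bigl\{0,\Bigl\lceil\frac{m-3}{\theta}\Bigr\rceil-2\Bigr\}\geq m\ln m-3m .
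\end{equation}
\end{theorem}

\begin{IEEEproof}
We use the Rado--Horn theorem \cite{Horn}: a finite family of vectors can be partitioned into $\theta$ linearly independent subfamilies if every subfamily $J$ spans a space of dimension at least $|J|/\theta$.

Put $\varphi(\theta)=\max_F\bigl(|F|-\theta\rho(F)\bigr)\geq0$, and let $F_\theta$ attain the maximum. For $J$ disjoint from $F_\theta$, maximality gives
\[
|J|\leq\theta\bigl(\rho(F_\theta\cup J)-\rho(F_\theta)\bigr).
\]
Apply the Rado--Horn theorem to the $du_k$ with $k\notin F_\theta$, taken modulo the span of those with $k\in F_\theta$. It provides the partition required by Lemma \ref{key}, so $\rho(F_\theta)\geq(m-3)/\theta-2$ for $\theta\geq2$.

Testing $F_\theta$ in the definition of $\varphi(\theta-1)$ gives $\varphi(\theta-1)\geq\varphi(\theta)+\rho(F_\theta)$. Also $\varphi(1)\leq N'-m$, because $m\leq\rho(F)+N'-|F|$ for all $F$. Therefore
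\[
N-m\geq\varphi(1)\geq\sum_{\theta=2}^m\rho(F_\theta).
\]
The ranks are nonnegative integers, so the first inequality in (\ref{bound}) follows. With $H_m=\sum_{i=1}^m1/i$, the middle expression is at least $(m-3)H_m-2m+5$. The second inequality follows from $H_m\geq\ln m$ and $3H_m\leq m+5$.
\end{IEEEproof}

\begin{remark}
Branching does not help. Consider a program that computes exact steering inputs from $(\xi,\eta)$ using finitely many real constants, the four arithmetic operations, and comparisons. It has countably many terminating paths, and its outputs along each path are rational functions. If a path is followed on a set of positive measure, these functions satisfy (\ref{law}) identically. Hence the program obeys (\ref{bound}) for almost every pair on which it terminates. If $B$ has a nonreal eigenvalue, Theorem \ref{main} shows that it can terminate only on a null set, even when the system is nearly controllable.
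\end{remark}

\section{Examples}

\begin{example}
In Jordan coordinates, the system and the transition of \cite[Example 13]{Tie} are
\[
B=\begin{bmatrix}2&1&0\\0&2&0\\0&0&-2\end{bmatrix},\qquad
\xi=\begin{bmatrix}0\\1\\-1\end{bmatrix},\qquad
\eta=\begin{bmatrix}6\\9\\12\end{bmatrix}.
\]
There the transition takes $29$ inputs, $28$ of which are approximated numerically. We give a rational steering law of length nine over $\Q$.
\end{example}

Let $y_1,w_1$ be as in (\ref{yw}) and let $y_2=\eta_3/\xi_3$. With $u(k-1)=1/z_k-1/2$ for $k=1,\ldots,9$, equation (\ref{law}) becomes
\begin{equation}\label{ex}
\prod_kz_k=\frac{512}{y_1},\qquad\prod_k(z_k-1)=\frac{y_2}{y_1},\qquad\sum_kz_k=18-4w_1 .
\end{equation}
\textbf{Step 1}: put $\zeta=512/(512-y_2)$ and $(a,b,c)=(-\zeta,\,1-\zeta,\,14-4w_1-\zeta)$. Define
\[
z_1=\zeta+\frac{a(b-c)^2}{(a-b)(c-a)},\quad
z_2=\zeta+\frac{b(c-a)^2}{(b-c)(a-b)},\quad
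z_3=\zeta+\frac{c(a-b)^2}{(c-a)(b-c)} .
\]
The three fractions have sum $a+b+c$ and product $abc$. Thus $\prod_{k\leq3}(z-z_k)$ differs from $z(z-1)(z-14+4w_1)$ by a constant multiple of $z-\zeta$. Consequently,
\[
z_1+z_2+z_3=15-4w_1,\qquad\prod_{k\leq3}\frac{z_k-1}{z_k}=\frac{\zeta-1}{\zeta}=\frac{y_2}{512}.
\]
\textbf{Step 2}: put $h=512/(y_1z_1z_2z_3)$ and
\[
z_4=\frac{2h}{h-1},\qquad z_5=\frac{h-1}{h+1},\qquad z_6=\frac{h+1}{2},\qquad z_{k+3}=1-z_k\quad(k=4,5,6).
\]
These six numbers add $3$ to the sum and multiply each product by $h$, so (\ref{ex}) holds.

For the given states, $(y_1,y_2,w_1)=(9,-12,2/3)$ and
\[
z_1=\frac{68032}{6681},\qquad z_2=\frac{5124}{4061},\qquad z_3=\frac{61351}{69037}.
\]
Here $h\neq0,\pm1$, so nine rational inputs achieve the transition exactly.

\begin{example}
Consider (\ref{sys}) with
\[
B_1=\begin{bmatrix}0&2\\1&0\end{bmatrix}\qquad\text{and with}\qquad B_2=\operatorname{diag}(1,2,\ldots,10).
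\]
Both matrices have real spectrum and satisfy (J).
\end{example}

By Theorem \ref{main}, the first system has a law over $\Q(\sqrt2)$ and none over $\Q$. In fact, no sequence of rational inputs steers a cyclic $\xi$ to $3\xi$. The transition matrix would be $3I$, with determinant $9$, while the reduced numerator of $\det(I+uB_1)=1-2u^2$ is never divisible by $3$.

The second system has a law over $\Q$. By (\ref{bound}), every law for it has length at least $13$, while root finding needs $11$ steps.

\section{Conclusions}

Root finding can be eliminated from the steering of system (\ref{sys}), once the eigenvalues are given, exactly when the spectrum is real and (J) holds. Doing so requires at least $m\ln m-3m$ steps. The upper bound $N(m)$ obtained here is not explicit, and we do not know whether the lower bound has the right order. Finding the shortest rational steering laws remains open.

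\section{Appendix}

\begin{IEEEproof}[Proof of Lemma \ref{descent}]
Write $\K=\Q(t_1,\ldots,t_\tau,\vartheta)$, where the $t_l$ are algebraically independent, $\tau\geq0$, and $\vartheta$ is integral over $\Z[t_1,\ldots,t_\tau]$. The ring $A=\Z[t_1,\ldots,t_\tau,\vartheta]$ has a $\Z$-basis of monomials $t^\alpha\vartheta^i$ with $0\leq i<[\K:\Q(t)]$.

A \emph{pair} is $X=(P,W)\in(A+As)^2$ with $P\neq0$. In this basis, let $\deg_lX$ be its degree in $t_l$, and let $\|X\|\geq1$ be the largest absolute value of its integer coefficients. Put $|X|=\sum_l\deg_lX$. Define $\sigma(X)=\cl P$ if $M=M_1$, and $\sigma(X)=[W/P]$ if $M=M_2$. These elements span $E$.

\emph{Reduction of a pair.} Let $d_1,\ldots,d_{2r}$ be nonzero, pairwise comaximal elements of $A$, with $r$ as specified below. We attach to $X$ finitely many pairs, called its \emph{children}, such that
\begin{equation}\label{child}
\pm\sigma(X)\in C+\operatorname{span}_\Q\{\sigma(X'):X'\text{ is a child of }X\}.
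\end{equation}

If $M=M_1$, rescale $s$ so that $b_i\in A$ in (\ref{vpm}). For each sign, choose $U\in A+As$ with $U/P$ nonconstant and $U\equiv b_iP\pmod{d_i}$ for $i\leq r$. With $P_i=(U-b_iP)/d_i$,
\[
v_\pm\circ(U/P)=\sum_i\nu_i\cl{P_i}-\Bigl(\sum_i\nu_i\Bigr)\cl P .
\]
This gives (\ref{child}) with the children $(P_i,0)$.

If $M=M_2$, move a pole of $v$ to $\infty$ and rescale. The orbit of $v$ then contains
\[
v_0=\Bigl[s+\sum_{i=1}^r\frac{\gamma_i}{\delta s-b_i}\Bigr],\qquad\gamma_i,b_i,\delta\in A,\quad\delta\neq0 .
\]
If $r=0$ then $C=E$, so assume $r\geq1$. Suppose that $U\equiv(b_i+d_i)P\pmod{d_i^2}$ for $i\leq r$. Then
\[
P_i=\frac{U-b_iP}{d_i},\qquad W_i=\frac{\gamma_i(P-P_i)}{d_i}
\]
lie in $A+As$. If $g=U/(\delta P)$ is nonconstant, then $\gamma_i/(\delta g-b_i)=W_i/P_i+\gamma_i/d_i$, so
\[
[g]=v_0\circ g-\sum_i[W_i/P_i],
\]
and we take the $(P_i,W_i)$ as children. If $g$ is constant, then $[g]=0$ and no children are needed. For each sign, the Chinese remainder theorem lets us choose $U$ so that $U'=\pm\delta W-U$ also satisfies these congruences, with $d_{r+i}$ in place of $d_i$. Treating $U'$ in the same way gives (\ref{child}), since $\pm[W/P]=[U/(\delta P)]+[U'/(\delta P)]$.

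\emph{Size of the children.} Take $d_1$ to be a power $t_l^\kappa$ with $\kappa\geq1$, or an integer $q\geq2$. Set $d_{i+1}=1+d_1\cdots d_i$ and $\Pi=\prod_{i\leq2r}d_i^2$. The $d_i$ are pairwise comaximal in $\Z[d_1]$. They are monic in $t_l$ of degree at least $\kappa$, or integers at least $q$, respectively.

Solve the congruences by a fixed $\Z[d_1]$-linear combination of the prescribed residues. Reduce the result modulo $\Pi$, by division in $t_l$ or coefficientwise, to obtain $U$. If $M=M_1$ and $U/P$ is constant, add $\Pi$ or $\Pi s$ to make it nonconstant. Thus $\deg_lU\leq\deg\Pi$ in the first case, and $\|U\|\leq2\Pi$ in the second.

Multiplication by $b_i$, $\gamma_i$, or $\delta$ raises each degree by a bounded amount and the norm by a bounded factor. Multiplication and division by polynomials in $t_l$ alone do not raise the other degrees. Every entry of a child ends with an exact division by some $d_i$. Hence there is an integer $c\geq1$, independent of $\kappa$ and $q$, such that each child $X'$ satisfies the following.
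\begin{itemize}
\item[(a)] If $d_1=t_l^\kappa$, then $\deg_lX'\leq\max\{\deg_lX,\deg\Pi\}+c-\kappa$, and $\deg_{l'}X'\leq\deg_{l'}X+c$ for $l'\neq l$.
\item[(b)] If $d_1=q$, then $|X'|\leq|X|+\tau c$ and $\|X'\|\leq c(\|X\|+\Pi)/q$.
\end{itemize}

\emph{Descent.} Fix $\kappa=\tau c+1$ in (a), and put $D=\tau\deg\Pi$ for this choice, with $D=0$ if $\tau=0$. If $|X|>D$, then $\deg_lX>\deg\Pi$ for some $l$, and reduction (a) in that variable gives $|X'|<|X|$.

On the pairs with $|X|\leq D+\tau c$, reduction (a) consists of fixed linear maps between lattices of finite rank, apart from the possible addition of $\Pi$ or $\Pi s$. So it satisfies $\|X'\|\leq c_1\|X\|$ there, for some integer $c_1\geq1$. Now fix $q=2cc_1^{\tau c}$ in (b), and call the corresponding modulus $\Pi_q$.

Starting from $|X|\leq D$, apply (b) once and then at most $\tau c$ rounds of (a). We arrive at descendants $X''$ with
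\[
|X''|\leq D,\qquad\|X''\|\leq\tfrac12(\|X\|+\Pi_q).
\]
In particular, $\|X''\|<\|X\|$ whenever $\|X\|>\Pi_q$.

Let $V$ be spanned by the finitely many $\sigma(X)$ with $|X|\leq D$ and $\|X\|\leq\Pi_q$. The set $E_0=\{w:w,-w\in C+V\}$ is a subspace containing $V$. By (\ref{child}), it contains $\sigma(X)$ if it contains $\sigma(X')$ for all children $X'$. Induction on $\|X\|$ gives $\sigma(X)\in E_0$ for $|X|\leq D$, and induction on $|X|$ then gives it for all pairs. Therefore $E_0=E$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Necessity of Theorem \ref{main}]
Fix $\xi\in\K^n$ at which no denominator of the law vanishes identically in $\eta$. By (\ref{law}), the span of the $B^k\xi$ is dense in $\R^n$, so $\xi$ and $B$ are cyclic. Writing $\eta=T\xi$, we have
\[
\prod_k\bigl(I+u_k(\xi,T\xi)B\bigr)=T
\]
for all $T\in\R[B]$ outside a proper algebraic subset. Choose an invertible $T_0\in\K[B]$ outside this subset and put $T=sT_0$. The inputs become elements $u_k(s)$ of $\K(s)$. For any eigenvalue $\lambda\in\mathbb C$, the product $\prod_k(1+\lambda u_k(s))$ is a nonzero constant times $s$. Some factor therefore vanishes at $s=0$. This shows that $\lambda\neq0$ and $-1/\lambda=u_k(0)\in\K$.

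Suppose finally that $\lambda$ has a Jordan block of dimension at least three. Then $p(\lambda)$, $p'(\lambda)$, and $p''(\lambda)$ are well-defined independent linear functions of $T=p(B)$. Hence $p(\lambda)p''(\lambda)>p'(\lambda)^2$ on a nonempty open subset of $\R[B]$. No transition matrix lies in this subset, because real inputs with $p(\lambda)\neq0$ give
\[
\frac{p(\lambda)p''(\lambda)-p'(\lambda)^2}{p(\lambda)^2}=-\sum_k\frac{u_k^2}{(1+\lambda u_k)^2}\leq0 .
\]
This contradiction completes the proof of (J).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{key}]
Let $b=\rho(F)$, and let $S$ be the complement of $F$. The assertion is clear if $b>m/2$, so assume $b\leq m/2$.

Put $y_j=X_j/X_0$ and $u_k=W_k/P_k$, where $P_k,W_k\in\mathbb C[X_0,\ldots,X_m]$ are coprime and homogeneous of the same degree $d_k\geq1$. With $\lambda_0=0$, define
\[
L_{kj}=P_k+\lambda_jW_k,\qquad Q_j=\prod_{k\in S}L_{kj}\qquad(j=0,\ldots,m).
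\]
Write $D_J=\sum_{k\in J}d_k$ and $D=D_S$. Then $D\geq|S|\geq m-b\geq m/2$.

By (\ref{red}), each $\phi_j=Q_jX_0/(Q_0X_j)$ is a rational function of the $u_k$ with $k\in F$. Renumber so that $d\phi_1,\ldots,d\phi_{b'}$ is a basis of the span of all the $d\phi_j$. Then $b'\leq b$. Set
\[
\Omega=\Bigl(\prod_{i=0}^{b'}Q_iX_i\Bigr)\bigwedge_{i=1}^{b'}\frac{d\phi_i}{\phi_i},\qquad
\omega_J=\Omega\wedge\bigwedge_{k\in J}(P_k\,dW_k-W_k\,dP_k)
\]
for each nonempty part $J$ of the partition of $S$.

For an irreducible homogeneous polynomial $Z$, let $\ord_Z$ of a differential form be the least order of its coefficients along $Z$. Every logarithmic differential $d\phi/\phi$ equals $(\ord_Z\phi)\,dZ/Z$ plus a form regular along $Z$. Since $dZ\wedge dZ=0$, a wedge product of such differentials has at most simple poles. Thus $\Omega$ and $\omega_J$ have polynomial coefficients.

The hypothesis on $J$ gives $\omega_J\neq0$. Its coefficients are homogeneous of degree $(b'+1)(D+1)-b'+2D_J-|J|$. Consequently,
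\begin{equation}\label{upper}
\sum_Z\deg Z\cdot\ord_Z\omega_J\leq(b+1)D+2D_J ,
\end{equation}
where $Z$ is taken up to constant factors.

We next bound these orders from below. Let $\mu_k(Z)=\sum_{j=0}^m\ord_ZL_{kj}$ and $\mu_J=\sum_{k\in J}\mu_k$. For fixed $k$ the $L_{kj}$ are pairwise coprime, so at most one $j$ contributes to $\mu_k(Z)$. For $i\neq j$,
\[
(\lambda_j-\lambda_i)(P_k\,dW_k-W_k\,dP_k)=L_{ki}L_{kj}\Bigl(\frac{dL_{kj}}{L_{kj}}-\frac{dL_{ki}}{L_{ki}}\Bigr).
\]
It follows that
\[
\omega_J=Z^{\mu_J(Z)}\,\Omega\wedge\Bigl(\frac{dZ}{Z}\wedge\alpha+\beta\Bigr)
\]
with $\alpha,\beta$ regular along $Z$. In particular, $\ord_Z\omega_J\geq\mu_J(Z)-1$. We estimate the loss $\ell(Z)=\mu_S(Z)-\sum_J\ord_Z\omega_J$ in three cases.

First, suppose that $\ord_Z\phi_j\neq0$ for some $j$. The identity $\Omega\wedge d\phi_j/\phi_j=0$ shows that $\Omega\wedge dZ/Z$ is regular along $Z$. Hence $\ord_Z\omega_J\geq\mu_J(Z)$ for every $J$, and $\ell(Z)\leq0$.

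Second, suppose that all $\ord_Z\phi_j$ vanish and $Z$ divides $Q_0$. Then $\ell(Z)\leq\theta$, and these $Z$ have total degree at most $D$.

Third, suppose that all $\ord_Z\phi_j$ vanish and $Z$ does not divide $Q_0$. Then $\ord_ZQ_j\leq\ord_ZX_j$ for $j\geq1$, so $\ell(Z)\leq\mu_S(Z)\leq\ord_Z(X_1\cdots X_m)$.

Altogether $\sum_Z\ell(Z)\deg Z\leq\theta D+m$, whereas $\sum_Z\mu_S(Z)\deg Z=(m+1)D$. Summing (\ref{upper}) over $J$ therefore yields
\[
(m+1)D-\theta D-m\leq\theta(b+1)D+2D .
\]
Dividing by $D$ and using $m/D\leq2$, we obtain $\theta(b+2)\geq m-3$.
\end{IEEEproof}

\end{document}
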